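# Facets and separation for the dominating set polytope of a cycle with noncrossing chords

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouchakour, Contenza, Lee and Mahjoub described the dominating set polytope of a cycle with coefficients 0, 1 and 2, and separated over it by shortest paths. We show that neither result extends to cycles with disjoint noncrossing chords, that is, to 2-connected outerplanar graphs of maximum degree at most three. In this class, every list of positive integers occurs, up to scaling, among the coefficients of one facet, in a graph whose size is linear in the bit length of the list. For some $n$-node graphs of the class, any shortest path description with arc lengths affine in the point needs $2^{\Omega(\sqrt n)}$ arcs. Finally, membership of a rational point, given in binary, is P-complete on this class.

## 1. Introduction

A set $D$ of nodes of a graph $G=(V,E)$ is *dominating* if it meets the closed neighborhood $N(u)$ of every node $u$. The *minimum weight dominating set problem* (MWDSP) asks for such a set of least weight. It is NP-hard, but dynamic programming solves it in graphs of bounded treewidth.

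The *dominating set polytope* $P_D(G)$ is the convex hull of the integer solutions of

$$0\le x(u)\le 1,\qquad x(N(u))\ge 1\qquad\text{for all }u\in V. \tag{1.1}$$

It is full dimensional when $G$ has no isolated node. System (1.1) describes it for strongly chordal graphs, and hence for trees [7]. For cycles, Bouchakour, Contenza, Lee and Mahjoub proved the following.

**Theorem 1.1** ([5]). *If $C$ is a cycle on $n$ nodes, then $P_D(C)$ is described by inequalities with left-hand coefficients in $\{0,1,2\}$. Separation reduces to checking $O(n)$ inequalities and solving $n$ shortest path problems in acyclic digraphs with $O(n)$ nodes, whose arc lengths are affine in $x$.*

Using the one-sum composition of [6], they also built cactus graphs with $\Theta(p^2)$ nodes that have a facet with coefficients $1,2,\dots,p$ [5, Remark 5.1].

Later work enlarged the tractable classes. Baïou and Barahona [1,2] gave an extended formulation and algorithms for cacti. Bianchi, Nasini, Tolomei and Torres [4] treated circular interval graphs, where the additional facets have only two consecutive coefficients and membership reduces to detecting a negative circuit. By Kolman, Koutecký and Tiwary [13], $P_D(G)$ is a projection of a polytope with $O(|V|)$ facets whenever the treewidth is bounded.

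One might therefore hope for an analogue of Theorem 1.1 in outerplanar graphs. Our purpose is to rule this out. Let $\mathcal O$ be the class of graphs obtained from a cycle by adding chords that neither cross nor share an endnode. We prove three results.

* Any positive integers $p_1,\dots,p_d$ are coefficients of a suitably scaled facet defining inequality for a graph of $\mathcal O$ with $O(\sum_i\log 2p_i)$ nodes (Theorem 3.2).
* For some $n$-node graphs of $\mathcal O$, deciding membership in $P_D(G)$ by additions, multiplications and comparisons takes depth $\Omega(\sqrt n)$. Hence a shortest path description with affine lengths needs $2^{\Omega(\sqrt n)}$ arcs (Theorem 4.2 and Corollary 4.3). These bounds use no complexity assumption.
* Membership is P-complete on $\mathcal O$ for points given in binary (Theorem 4.4).

To our knowledge, none of these was known for $P_D(G)$, even in series-parallel graphs. The graphs of $\mathcal O$ have treewidth two and maximum degree at most three. Neither bound can be lowered, since only trees and cycles would remain among connected graphs.

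The proofs rest on one construction, in which a point of $P_D(G)$ carries out a computation on two real numbers. Its applications borrow known ideas. Repeated folding comes from the extended formulations of [3,11]. The encoding of a Boolean circuit by rapidly decreasing integers follows Karloff and Ruzzo [12]. Bounding depth by counting pieces is in the spirit of [14,15], and of the use of planar shadows in [10].

Section 2 builds the graphs and their gadgets. Section 3 proves the simulation theorem and derives the facets. Section 4 deals with separation, and Section 5 contains final remarks.

We close this section with some notation. Rows and columns of $3\times3$ matrices are indexed modulo 3, and $ij$ is the cell in row $i$ and column $j$. The *line sums* are the row and column sums. A *table* is a nonnegative $3\times 3$ matrix with total sum 1. Vectors are compared componentwise, and a map is *monotone* if it preserves this order.

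## 2. Gadgets and structural properties

### 2.1. Graphs built from steps

An *arc* $e\to f$ joins two cells of one column (*vertical*) or of one row (*horizontal*). We identify it with the matrix having $-1$ at $e$, $+1$ at $f$ and 0 elsewhere. It is *forward* if the index that changes rises by 1 modulo 3, and *backward* otherwise. A *bundle* consists of the three arcs from one row to another, or from one column to another. There are two kinds of *steps*.

* A *rail step* consists of one or two arcs of a bundle.
* A *chord step* with *centre* $ij$ consists of one of the forward arcs $(i+1,j)\to(i+2,j)$ and $(i,j+1)\to(i,j+2)$. We write it with $\Rightarrow$.

A sequence of $\ell$ steps defines a graph $G$. Take two paths $v_0,\dots,v_{6\ell}$ and $u_0,\dots,u_{6\ell}$, the *rails*. Close them into a cycle with a node adjacent to $v_0,u_0$ and a node adjacent to $v_{6\ell},u_{6\ell}$. For step $h$, choose indices in $\{6h-4,6h-3,6h-2\}$ as follows.

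* For a vertical rail step between rows $i+1$ and $i+2$, take $t\equiv i$ and call $v_t$ *active*. If the arcs are forward, add a path $v_t,w,w',w'',v_{t+1}$ with three new nodes, and call $w$ the *valve* of the step. Horizontal rail steps are treated likewise on the other rail.
* For a chord step with centre $ij$, take $t\equiv i$ and $s\equiv j$, add the edge $v_tu_s$, and call both its ends active.

The cycle that follows all the added paths is Hamiltonian, and its chords are disjoint and noncrossing. So $G\in\mathcal O$, and $G$ has at most $15\ell+4$ nodes.

Let $B_0,\dots,B_\ell$ be tables such that $B_h-B_{h-1}$ has the same line sums as some combination of the arcs of step $h$. They define a point $x$. For $6h-6\le t\le 6h$, let $x(v_t)$ be the sum of row $t$, taken in $B_{h-1}$ up to the active node and in $B_h$ after it. The two choices agree at the active node, and they agree everywhere if this part of the rail has no active node. Define $x(u_t)$ in the same way from column sums. The two closing nodes and the nodes $w'$ get value 1, and the nodes $w''$ get value 0. The valves get values in $[0,1]$, to be specified later.

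**Lemma 2.1.** *We have $x\in P_D(G)$ if and only if there are random cells $X_0,\dots,X_\ell$ such that the distribution $M_h$ of $X_h$ has the line sums of $B_h$, and the passage from $X_{h-1}$ to $X_h$ obeys the following rules.*

(i) *The row index changes only if step $h$ has an active node $v_t$, and then only between $t+1$ and $t+2$. The same holds for the column index and the other rail.*

(ii) *In a rail step, an index rises only if there is a valve $w$, and with probability at most $x(w)$.*

(iii) *In a chord step with centre $ij$, the row index rises only in column $j$, and the column index rises only in row $i$.*

**Proof.** The point $x$ lies in $P_D(G)$ exactly when some random dominating set $D$ satisfies $\Pr(v\in D)=x(v)$ for all $v$. Take such a $D$ and discard null events.

An inner rail node $v_t$ that is not active has $x(N(v_t))=1$, and its third neighbor, if any, has value 0. So exactly one of $v_{t-1},v_t,v_{t+1}$ is in $D$. Every rail edge has such an end, so its two ends are never both in $D$.

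Label the edge $v_tv_{t+1}$ by $t$ if $v_t\in D$, by $t+1$ if $v_{t+1}\in D$, and by $t+2$ otherwise, modulo 3. The two rail edges at $v_t$ have equal labels except in two cases. If $v_{t-1},v_{t+1}\in D$, the label drops from $t+2$ to $t+1$. If none of $v_{t-1},v_t,v_{t+1}$ is in $D$, it rises from $t+1$ to $t+2$, and then $v_t$ has a third neighbor in $D$.

Label the other rail likewise. Let $X_0$ be the pair of labels of the first edges, and let $X_h$ be the pair of labels of $v_{6h-1}v_{6h}$ and $u_{6h-1}u_{6h}$. These cells have the required properties.

Conversely, the cells $X_h$ give labels to the rail edges, changing only at active nodes. Put $v_t$ in $D$ when its rail edges have label $t$, and do the same for $u_t$. Add the closing nodes and the nodes $w'$. Add each valve $w$ on an event of probability $x(w)$ that contains the corresponding rise. An inner rail node is dominated along its rail unless the label rises there, and then its third neighbor is in $D$. The remaining nodes are dominated by the closing nodes and the nodes $w'$. $\square$

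### 2.2. Structural properties

Lemma 2.1 fixes only the line sums of $M_h$. We shall compute with the difference $Z=M_h-B_h$. From now on, $Z$ denotes a matrix with zero line sums, and we put
$$z(Z)=(-Z_{00},\,Z_{11}).$$

The bundle of a rail step is the one containing its arcs, and these arcs are called *free*. A chord step with centre $ij$ has two bundles. One goes from row $i+2$ to row $i+1$, and its free arc is in column $j$. The other goes from column $j+2$ to column $j+1$, and its free arc is in row $i$.

A *pattern* is a sequence of operations of three types.

* A *pivot* is a rail step with two arcs.
* A *test* of a set $T$ of cells consists of one-arc steps. First come the *drains*, one from each cell of $T$ to a cell outside $T$. Then come the *refills*, one into each cell of $T$ from outside $T$.
* A *relabeling* shifts the row and column indices cyclically and possibly transposes. It only renames the cells for later steps, and it preserves forward arcs.

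A *run* of a pattern is a sequence of matrices $Z$ with two properties. Each step adds to $Z$ a combination of the arcs of its bundles, with nonnegative coefficients on the arcs that are not free. In each test, $Z\ge0$ on $T$ at the moment between the drains and the refills.

A run is *exact* if $Z$ is constant during each test, and each pivot adds a multiple of the difference of its two arcs. A pattern *realizes* a map $f:\mathbb R^2\to\mathbb R^2$ if

(R1) every run from $Z$ to $Z'$ satisfies $z(Z')\ge f(z(Z))$, and

(R2) whenever $z(Z')=f(z(Z))$, there is an exact run from $Z$ to $Z'$.

Concatenating patterns that realize monotone maps realizes their composition.

Call a step *safe* for a linear form $g$ if, in each of its bundles, every free arc minimizes $g$ among the three arcs.

**Lemma 2.2.** *A step that is safe for $g$ does not decrease $g(Z)$ in any run, and preserves $g(Z)$ in an exact run.*

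**Proof.** The line sums remain zero, so the coefficients used in each bundle add up to zero. We may therefore subtract from the three values of $g$ on a bundle their minimum. Free arcs then contribute zero, and the other arcs contribute nonnegative amounts. $\square$

Put $L(a,b)=(a+b,b)$, $R(a,b)=(a,a+b)$ and $J(a,b)=(b,a)$.

**Lemma 2.3.** *There are patterns realizing $L$, $JL$, $R$ and*
$$K(a,b)=(2a+2b,\ a+2b),\qquad F(a,b)=(\max\{a+b,b\},\ a+2b).$$
*There is also a starting pattern all of whose runs end with $z\ge0$, and for which every $Z'$ with $z(Z')\geq 0$ is the end of an exact run.*

**Proof.** Put $\varphi=Z_{11}-Z_{22}$ and
$$\pi_1=\{20\to10,\,22\to12\},\quad \pi_2=\{02\to01,\,22\to21\},\quad \pi_3=\{00\to10,\,02\to12\}.$$
We use seven stages. Each consists of the listed pivots followed by one test.

| Stage | Old forms | Pivots | Drains | Refills | New forms |
|---|---|---|---|---|---|
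| $S_0$ | none | none | 20→10, 11→10 | 10⇒20, 10⇒11 | $Z_{20},Z_{11}$ |
| $S_1$ | $-Z_{00},Z_{11}$ | $\pi_1$ | 12⇒10 | 11→12 | $-Z_{00},Z_{11},Z_{20}$ |
| $S_2$ | $-Z_{00},Z_{20}$ | {01→02, 11→12}, {01→02, 21→22} | 11→12, 21→22 | 10⇒11, 20→21 | $Z_{02},Z_{20}$ |
| $S_3$ | $Z_{20},Z_{11}$ | $\pi_3$ | 10⇒20 | 20→10 | $-Z_{00},Z_{11}$ |
| $S_4$ | $Z_{20},Z_{11}$ | $\pi_3$, {01→21, 02→22} | 10⇒20, 22→21, 01→21 | 11→10, 20→22, 11→01 | $-Z_{21},Z_{02}$ |
| $S_5$ | $-Z_{00},Z_{11}$ | $\pi_1,\pi_2$ | 12⇒10, 21⇒01 | 11→12, 11→21 | $\varphi,\varphi-Z_{00}$ |
| $S_6$ | $\varphi,\varphi-Z_{00}$ | {11→21, 12→22} | 22⇒02 | 20→22 | $-Z_{00},Z_{11}$ |

**Claim 1.** In each stage, the pivots and drains are safe for the old forms, and the refills are safe for the new forms.

**Proof of Claim 1.** A form $\pm Z_e$ is nonzero on at most one arc of a bundle. A rail step is safe for it if the step avoids this arc when the value is $+1$, and consists of this arc when the value is $-1$. All the listed rail steps meet this condition. The rail steps that concern $\varphi$ and $\varphi-Z_{00}$ go from row 1 to row 2 or from column 1 to column 2. There both forms take the values $(0,-1,-1)$, and the first arc is not used.

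For the chord steps, the values on the two bundles are as follows, with the free arc in bold.

| Steps (centre) | Form | Vertical bundle | Horizontal bundle |
|---|---|---|---|
| 10⇒20 (00) | $Z_{20}$ | **−1**, 0, 0 | **0**, 0, 0 |
| | $Z_{11}$ | **0**, 1, 0 | **0**, 1, 0 |
| 12⇒10, 21⇒01 (11) | $-Z_{00}$ | 1, **0**, 0 | 1, **0**, 0 |
| | $Z_{11}$ | 0, **0**, 0 | 0, **0**, 0 |
| 10⇒11, 22⇒02 (12) | $Z_{20}$ | 1, 0, **0** | 0, **0**, 1 |
| | $Z_{11}$ | 0, 0, **0** | 0, **−1**, 0 |
| | $Z_{02}$ | 0, 0, **−1** | 0, **0**, 0 |
| | $\varphi$ | 0, 0, **−1** | 0, **−1**, 0 |
| | $\varphi-Z_{00}$ | 1, 0, **−1** | −1, **−1**, 0 |

Each bold value is a minimum, which proves the claim.

**Claim 2.** In every run, the stages act as follows. Here $(a,b)$ denotes the initial values of the old forms, and the inequalities hold at the end.

* $S_1$: $\ (-Z_{00},Z_{11},Z_{20})\ge(a,b,a+b)$.
* $S_2$: $\ (Z_{02},Z_{20})\ge(a,b)$.
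* $S_3$: $\ (-Z_{00},Z_{11})\ge(a,b)$.
* $S_4$: $\ (-Z_{21},\,Z_{02}-Z_{21})\ge(\max\{a,b\},\,a+b)$.
* $S_5$ followed by $S_6$: $\ (Z_{11}-Z_{00},\,Z_{11})\ge(2a+2b,\,a+2b)$.

Moreover, from every initial matrix some exact run attains equality.

**Proof of Claim 2.** Zero line sums give the identities
$$\begin{aligned}
S_1:&\quad Z_{20}=-Z_{00}+Z_{11}+[Z_{12}],\\
S_2:&\quad Z_{02}=-Z_{00}+[Z_{11}+Z_{21}],\\
S_3:&\quad -Z_{00}=Z_{20}+[Z_{10}],\\
S_4:&\quad -Z_{21}=Z_{20}+[Z_{22}]=Z_{11}+[Z_{01}],\qquad Z_{02}-Z_{21}=Z_{20}+Z_{11}+[Z_{10}],\\
S_5:&\quad \varphi=-Z_{00}+2Z_{11}+[Z_{12}+Z_{21}],\\
S_6:&\quad Z_{11}=\varphi+[Z_{22}].
\end{aligned}$$
The bracketed entries are tested, so they are nonnegative between the drains and the refills. Claim 1 and Lemma 2.2 now give the inequalities.

For equality in stages other than $S_4$, use the pivots to make the tested entries zero. Each tested cell is changed by exactly one pivot, and different cells by different pivots. In $S_4$, make $Z_{10}=0$ and $Z_{21}=-\max\{a,b\}$. Then $Z_{22}=\max\{a,b\}-a$ and $Z_{01}=\max\{a,b\}-b$ are nonnegative, as required. This proves the claim.

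We assemble the patterns as follows.

* For $L$, use $S_1,S_3$.
* For $JL$, insert between $S_1$ and $S_3$ the relabeling $ij\mapsto(j+1,i+2)$, which exchanges 20 and 11.
* For $R$, use $S_1,S_2$, the shift by $(2,1)$, and $S_3$. The shift sends 02, 20 to 20, 11.
* For $K$, use $S_5,S_6$ and the pattern for $L$.
* For $F$, use $S_1,S_4$, the shift by $(1,2)$, and the pattern for $R$. The shift sends 21, 02 to 00, 11.
* For the starting pattern, use $S_0,S_3$. Stage $S_0$ forces $Z_{20},Z_{11}\ge0$, and any matrix with this property gives a constant run of it.

Append $\pi_1,\pi_2$ to each pattern. These pivots are safe for both coordinates of $z$, so Claim 2 gives (R1). Their differences of arcs span the two-dimensional kernel of $z$, so it also gives (R2). The assertion on the starting pattern follows in the same way. $\square$

Let $\sigma$ send the cell $ij$ to $(1-i,1-j)$. The *mirror* of a pattern is obtained by reading it backwards and replacing each arc $e\to f$ by $\sigma f\to\sigma e$. Relabelings are inverted and conjugated by $\sigma$. This preserves forward arcs, bundles and free arcs, and it exchanges drains and refills. Hence reversing a run and applying $\sigma$ is a bijection onto the runs of the mirror, and it preserves exactness. Note that $z(\sigma Z)=-Jz(Z)$.

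**Lemma 2.4.** *Let $A$ be an invertible linear map and $f$ a monotone map. If $A$ and $f\circ JAJ$ are realized, then the mirror of the first pattern, followed by the second pattern, realizes $f$.*

**Proof.** Suppose a run of the mirror takes $z$ to $z'$. By (R1) for $A$, we have $-Jz\ge A(-Jz')$, that is, $JAJz'\ge z$. The second pattern therefore ends with $z''\ge f(JAJz')\ge f(z)$. For (R2), choose $z'=(JAJ)^{-1}z$. $\square$

Call the five patterns for $L,JL,R,K,F$ and the mirrors of the first four *basic*.

**Lemma 2.5.** *The following monotone maps are realized by concatenations of basic patterns.*

(i) *$(b,a)$, $(2a,b)$, $(a/2,b)$ and $(\max\{a,b\},a+b)$, with $O(1)$ steps.*

(ii) *$(a+\mu b,b)$, with $O(k)$ steps, if $\mu\ge0$ has at most $k\geq 1$ binary digits on each side of the point.*

(iii) *$((1-s)a+sb,\ (1-t)a+tb)$, with $O(k)$ steps, if $0\le s<t\le1$ are multiples of $2^{-k}$, $k\geq1$, and $t-s$ is an integer power of two.*

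**Proof.** (i) Since $JRJ=L$, Lemma 2.4 with $A=R$ gives the first map from $JL$ and the last one from $F$. With $A=LR$ we have $JAJ(a,b)=(a+b,a+2b)$, so $K$ gives $(2a,b)$. With $A(a,b)=(a,2b)$, the identity $JJ$ gives $(a/2,b)$.

(ii) Scale $b$ through the successive powers of two, apply $L$ at each digit 1 of $\mu$, and scale $b$ back.

(iii) Call the map $f$. Then $f\circ R(a,b)=(a+sb,a+tb)$. This is realized by adding $sb$ to $a$, multiplying $b$ by $t-s$, and applying $R$. Now use Lemma 2.4 with $A=L$. $\square$

## 3. The polytope $P_D(G)$ on a cycle with chords

A *program* is a sequence of maps from Lemma 2.5 and translations $z\mapsto z+c$. Its *length* counts the steps of its patterns and its translations. Its *output* is the image of $(0,0)$ under the composition.

**Theorem 3.1.** *Consider a program of length $\ell$ whose translation vectors have entries in $[-\gamma,\gamma]$, where $\gamma\ge1$. There are a graph $G\in\mathcal O$ with $O(\ell)$ nodes and a point $x$ such that $x\in P_D(G)$ if and only if the output is $\le0$. The graph does not depend on the translation vectors. For fixed $\gamma$, the point is an affine function of them.*

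**Proof.** Put the starting pattern before the program and its mirror after it, and let $\ell$ now include these steps. Let $G$ be the graph of all the steps. Fix a linear map $Y$ from $\mathbb R^2$ to the matrices with zero line sums such that $z(Y(c))=c$. Let $\varepsilon=2^{-\kappa\ell}/\gamma$, where the integer $\kappa$ is a sufficiently large absolute constant.

We define a reference table $B$, starting with all entries equal to $1/9$. A drain moves the whole entry of its tail to its head. Any other step moves, along each of its arcs, half the entry of the tail. A translation by $c$ replaces $B$ by $B-\varepsilon Y(c)$, which has the same line sums.

By induction, after $j$ operations every entry is at least $2^{-j}/9$, apart from the zeros between a drain and its refill. Every amount moved is at least $2^{-\ell}/9$. Define $x$ from these tables, giving each valve the total amount moved in its step. Then $x$ is affine in the translation vectors.

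Suppose $x\in P_D(G)$, and take the tables $M$ of Lemma 2.1. In a step with a valve $w$, the line sums require a net rise of probability $x(w)$. By rule (ii), no index drops in that step. Thus in every rail step, $M$ changes by a nonnegative combination of the arcs of the bundle.

In a chord step, $M$ changes by a nonnegative combination of the arcs of the two bundles and the reversals of the two free arcs. Here a simultaneous drop of both indices is the sum of two backward arcs. In every step, $B$ changes by a combination of free arcs, and $B$ vanishes on $T$ in the middle of a test of $T$. Hence $Z=M-B$ is a run of each pattern, and a translation adds $\varepsilon c$ to $z(Z)$.

After the starting pattern we have $z\ge0$. The maps of Lemma 2.5 are monotone and positively homogeneous. So at the end of the program, $z$ is at least $\varepsilon$ times the output. The final mirror forces $z\le0$ there, and so the output is $\le 0$.

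Conversely, suppose the output is $\le0$. Follow the program with its translations multiplied by $\varepsilon$. Take an exact run of each basic pattern, using the matrix $Y(z)$ between consecutive ones, and exact runs of the two end patterns.

There are finitely many such patterns, and the exact runs constructed in Section 2 are given by fixed piecewise linear homogeneous formulas. Hence all entries are at most $2^{O(\ell)}\gamma\varepsilon$ in absolute value. This is less than $2^{-\ell}/20$ for large $\kappa$.

It follows that every $M=B+Z$ is a table. Indeed, on a drained cell we have $Z\ge0$, because $Z$ is constant during the test. Each step changes $M$ by a positive combination of its own arcs, with the same total as for $B$. These arcs have distinct tails, and no tail is a head. So a Markov chain moving only along them has these tables as its distributions. It obeys the rules of Lemma 2.1, and thus $x\in P_D(G)$. $\square$

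**Theorem 3.2.** *Let $p_1\ge\dots\ge p_d\ge1$ be integers, and put $p_{d+1}=0$. There are a graph $G\in\mathcal O$ with*
$$O\Big(d+\sum_{i=1}^d\log(1+p_i-p_{i+1})\Big)$$
*nodes, nodes $w_1,\dots,w_d$ of $G$, and a facet defining inequality $\alpha^{\mathrm T}x\ge\beta$ of $P_D(G)$ with rational coefficients, such that $\alpha(w_i)=p_i$ for all $i$.*

**Proof.** Consider the program that translates by $(1,0)$ and then applies $(a+(p_i-p_{i+1})b,\ b)$ for $i=1,\dots,d$. Before the $i$th of these maps, insert the forward rail step $11\to21$, and let $w_i$ be its valve. Construct $G$ and $x$ as in Theorem 3.1 with $\gamma=2$, counting the inserted steps in $\ell$. For $\delta\in[0,2\varepsilon]^d$, obtain $x^\delta$ by adding $\delta_i$ to $x(w_i)$ for each $i$.

Let $m$ be the amount moved in $B$ by the $i$th inserted step. For $x^\delta$, Lemma 2.1 lets at most $m+\delta_i$ leave cell 11 in this step, and row 0 does not change. So the step takes $z=(a,b)$ to a vector that is at least $(a,b-\delta_i)$. Equality is attained by moving $m+\delta_i$ along $11\to21$ and $\delta_i$ along $22\to12$, which Lemma 2.1 permits.

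Both directions of the previous proof therefore apply, with this step acting as a translation of $z$ by $(0,-\delta_i)$. The scaled output is $(\varepsilon-\sum_ip_i\delta_i,\ -\sum_i\delta_i)$. Hence
$$x^\delta\in P_D(G)\iff\sum_{i=1}^dp_i\delta_i\ge\varepsilon. \tag{3.1}$$

The hyperplane of (3.1) meets the interior of the box $[0,2\varepsilon]^d$. The set of $\delta$ with $x^\delta\in P_D(G)$ is also defined by substituting $x^\delta$ in the facet defining inequalities of $P_D(G)$. One of these must therefore become a positive multiple of (3.1). Rescaling it proves the theorem. $\square$

**Corollary 3.3.** *In the class $\mathcal O$, the coefficients $1,2,\dots,p$ occur, up to scaling, in one facet of a graph with $O(p)$ nodes. For any positive integers $p$ and $q$, the ratio $p/q$ occurs between two coefficients of a facet of a graph with $O(\log 2pq)$ nodes. In particular, integral facet defining inequalities may need coefficients $2^{\Omega(|V|)}$.*

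## 4. Separation and algorithmic consequences

Every separation algorithm decides membership, so it suffices to prove lower bounds for membership. We use the following program.

**Lemma 4.1.** *Let $r_0,\dots,r_k\in\{1,2,4,\dots\}$, and let $c_1,\dots,c_k$ be integers with $r_i\le c_i\le r_{i-1}-r_i$. For real $\xi_0$, put $\xi_i=|\xi_{i-1}|-c_i$. There is a program of length $O(k\log 2r_0)$ whose output is $\le0$ if and only if $|\xi_k|\ge1/2$. The number $\xi_0$ enters only through the first translation vector, which is quadratic in $\xi_0$. If $c_i=r_i=r_{i-1}/2$ for all $i$, the length is $O(k)$.*

**Proof.** After round $i$ the program will hold
$$z_i=\big(-(\xi_i+r_i)^2,\ -(\xi_i-r_i)^2\big).$$
It begins by translating by $z_0$. In round $i$, write $r=r_{i-1}$ and $y=|\xi_{i-1}|$. Apply $(\max\{a,b\},a+b)$, halve the second coordinate, add $r^2$ to it, and exchange the coordinates. This gives
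$$\big(-y^2,\ -(y-r)^2\big). \tag{4.1}$$
Now apply Lemma 2.5(iii) with $s=(c_i-r_i)/r$ and $t=(c_i+r_i)/r$. We have
$$-(1-s)y^2-s(y-r)^2=-(y-sr)^2-s(1-s)r^2,$$
and likewise for $t$. So translating by $(s(1-s)r^2,\ t(1-t)r^2)$ yields $z_i$. If $c_i=r_i=r/2$, these last two operations are identities and are omitted.

After round $k$, produce (4.1) once more, with $y=|\xi_k|$ and $r=r_k$, and translate by $(1/4,0)$. The output is $(1/4-\xi_k^2,\ -(|\xi_k|-r_k)^2)$. $\square$

An *arithmetic network* is a circuit whose inputs are the coordinates of $x$ and arbitrary real constants. Its gates are binary $+$, $-$, $\times$ and the comparison $H$, where $H(y)=1$ if $y\ge0$ and $H(y)=0$ otherwise. Its size is unrestricted. It *decides* a set if it computes the indicator function of the set.

**Theorem 4.2.** *For every $k\ge1$ there is a graph $G_k\in\mathcal O$ with $\Theta(k)$ nodes such that every arithmetic network deciding $P_D(G_k)$ has depth at least $\sqrt{2k}-2$.*

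**Proof.** Apply Lemma 4.1 with $r_i=2^{k-i}$ and $c_i=r_i$, and then Theorem 3.1 with $\gamma=4^{k+1}$. We obtain $G_k$ and points $x(\xi_0)$ for $|\xi_0|\le2^k$. Their coordinates are polynomials of degree at most two in $\xi_0$.

If $\xi_0$ is an odd integer in this range, then for $i<k$ the number $\xi_i$ is odd and $|\xi_i|<2^{k-i}$. Hence $\xi_k=0$. If $\xi_0$ is an even integer, then $\xi_k$ is odd. So the $2^{k+1}+1$ integer values of $\xi_0$ give points alternately inside and outside $P_D(G_k)$.

Evaluate a network at $x(\xi_0)$. We show by induction that a gate of depth at most $t$ computes a polynomial of degree at most $2^{t+1}$ on each of at most $2^{t(t+3)/2}$ open intervals, which together with their endpoints cover $[-2^k,2^k]$. This holds for $t=0$. From depth $t$ to depth $t+1$, an arithmetic gate at most doubles both bounds. A comparison splits each interval into at most $2^{t+1}+1\le2^{t+2}$ intervals. This completes the induction.

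The output gate takes only the values 0 and 1, so it is constant on each of its intervals. The alternation requires at least $2^k$ intervals. Thus the depth $t$ satisfies $t(t+3)\ge2k$. $\square$

A *path description* of a polytope $P$ is a digraph with arc lengths affine in $x$, such that $x\in P$ exactly when no directed cycle has negative length. Loops and parallel arcs are allowed.

An explicit inequality can be written as a loop. A lower bound on the shortest path between two nodes of an acyclic digraph can be written by adding a return arc. Theorem 1.1 thus gives a path description of $P_D(C)$ with $O(n^3)$ arcs.

**Corollary 4.3.** *If $G_k$ has $n$ nodes, every path description of $P_D(G_k)$ has $2^{\Omega(\sqrt n)}$ arcs.*

**Proof.** Suppose there are $q$ arcs. Their lengths can be computed in depth $O(\log n)$. Note that $\min\{a,b\}=a+H(a-b)(b-a)$. So from the minimum lengths of nonempty walks with at most $2^j$ arcs, between all pairs of nodes, we obtain those for $2^{j+1}$ arcs in depth $O(\log q)$. Pairs joined by no such walk do not depend on $x$ and are omitted.

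After $\lceil\log_2q\rceil$ rounds we can test whether a negative closed walk exists. The total depth is $O(\log n+\log^2q)$, and Theorem 4.2 applies. $\square$

For the usual binary model we have the following.

**Theorem 4.4.** *Given $G\in\mathcal O$ and a rational point $x$ in binary, deciding whether $x\in P_D(G)$ is P-complete under NC many-one reductions.*

**Proof.** The MWDSP is polynomial in graphs of treewidth two, so the problem is in P by the equivalence of optimization and separation [9].

For hardness we use the P-completeness of evaluating a circuit of NAND gates [8]. Let the gates be $1,\dots,d$, with output $d$. Each gate is a constant or the NAND of two earlier gates. Let $\tau_g=1$ if gate $g$ is true, and $\tau_g=-1$ otherwise.

Let $\mu_{gh}\in\{0,1,2\}$ count how often $g$ is an input of $h$. Add an index $d+1$ with $\mu_{d,d+1}=1$ and no other input. Put $\theta_g=\tau_g$ for constant gates, and $\theta_g=1$ for all other indices. With $e_g=8^{d+1-g}$, define
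$$\xi_0=\sum_{g=1}^{d+1}\theta_ge_g,\qquad c_{2g-1}=2e_g+\sum_{h>g}\mu_{gh}e_h,\qquad c_{2g}=e_g\qquad(1\le g\le d).$$
The numbers $r_0=e_0$, $r_{2g-1}=2e_g$ and $r_{2g}=e_g$ satisfy the hypotheses of Lemma 4.1.

**Claim.** $|\xi_{2d}|=1-\tau_d$.

**Proof of the claim.** Put $\Delta_0=\xi_0$ and $\Delta_i=\Delta_{i-1}-\operatorname{sgn}(\Delta_{i-1})c_i$, with $\operatorname{sgn}0=1$. Then $|\Delta_i|=|\xi_i|$. We show by induction that
$$\Delta_{2g}=\sum_{h>g}\Big(\theta_h-\sum_{f\le g}\mu_{fh}\tau_f\Big)e_h. \tag{4.2}$$
All coefficients in (4.2) lie in $[-3,3]$, and $3\sum_{h>g}e_h<e_g$. So such a sum has the sign of its first nonzero coefficient.

In $\Delta_{2g-2}$, the coefficient of $e_g$ is $\tau_g$ for a constant gate. For a NAND gate with inputs $f,f'$, it is $1-\tau_f-\tau_{f'}$. In both cases it belongs to $\{3,1,-1\}$ and has sign $\tau_g$. Subtracting $\tau_gc_{2g-1}$ makes it $\pm1$ and updates the later coefficients as in (4.2). The next subtraction makes it zero. This proves (4.2), and the case $g=d$ is the claim.

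Lemma 4.1 and Theorem 3.1 now give $G$ and $x$, of polynomial size, with $x\in P_D(G)$ exactly when the circuit is false. Since P is closed under complement, it remains only to see that the construction is in NC.

The steps are read off the binary digits of the numbers $c_i\pm r_i$ and $r_i$. Their relabelings are prefix products in a fixed finite group. The reference tables are obtained from prefix products of rational affine maps in dimension nine. All of these are computable in NC. $\square$

**Corollary 4.5.** *Unless $\mathrm P=\mathrm{NC}$, separation over $P_D(G)$ for $G\in\mathcal O$ has no NC algorithm, and hence no NC reduction to shortest path problems in acyclic digraphs or to negative cycle detection.*

## 5. Final remarks

The difficulty found here belongs to separation and not to optimization. On the graphs of Section 2.1, the optimal value of the MWDSP is read off a $(\min,+)$ product of matrices of bounded size, one for each step. It is therefore computed by an arithmetic network of depth $O(\log n)$, while membership may need depth $\Omega(\sqrt n)$.

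**Remark 5.1.** The logarithmic size in Corollary 3.3 is optimal in the worst case. Up to isomorphism, $\mathcal O$ has at most $3^n$ graphs on $n$ nodes, since each node of the cycle opens a chord, closes one, or does neither. By [13], each of their polytopes is a projection of a polytope with $O(n)$ facets, so it has $2^{O(n)}$ faces. Only $2^{O(n)}$ ratios of coefficients therefore occur on at most $n$ nodes. Hence one of the ratios $1,\dots,p$ needs $\Omega(\log p)$ nodes.

Our gadgets pass two numbers across two-node cutsets, so they give no lower bound for cacti. The points in Theorem 4.4 have exponentially large denominators, and we do not know whether the theorem holds for points given in unary. Finally, listing the facets gives a path description with $2^{O(n)}$ arcs, which leaves the following gap.

**Question 5.2.** *Are there $n$-node graphs in $\mathcal O$ for which every path description of $P_D(G)$ has $2^{\Omega(n)}$ arcs?*
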